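# Iterative Kemeny, Slater and Ranked Pairs Voting Converges under Direct Replies

Claude

*Autonomous unpublished manuscript*

## Abstract

A voting rule is *order-free acyclic* if voters who move one at a time can choose their improving moves so that they reach a Nash equilibrium from every initial state and in every order of play. Among the common rules, this was known for Plurality, Veto and Approval. We ask which other rules have the property when voters are unweighted and ties are broken by a fixed order.

Our main result is a convergence theorem for a class that contains Kemeny, Slater, Ranked Pairs, and every rule that minimizes total distance in a finite metric space. A voter who can improve the outcome can obtain the same outcome by a *direct reply*, in which she submits the ranking, or point, that wins after her move. We prove that every path of direct replies is finite. With $m$ candidates and $n$ voters its length is $O(m^4n^2)$ for Kemeny and $O(m^4n)$ for Slater. To our knowledge, these are the first Condorcet-consistent rules shown to be order-free acyclic. We also prove that (a) every nonconstant positional scoring rule other than Plurality and Veto fails to be order-free acyclic in all sufficiently large electorates; and (b) Copeland, Second-Order Copeland, Maximin, Bucklin and STV fail for suitable numbers of voters and candidates.

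## 1 Introduction

A basic question about a game is whether players who take turns improving their payoffs must reach an equilibrium [Monderer and Shapley, 1996]. A positive answer comes in three strengths. In a *strongly acyclic* game, every sequence of improvements ends. In a *weakly acyclic* game, some sequence from each state ends in an equilibrium. Between the two lies *restricted*, or *order-free*, acyclicity: the players follow a convention about which improvement to make, and the process ends no matter who moves when [Kukushkin, 2011].

*Iterative voting* asks this question about elections. Voters see the current ballots and revise their own, one at a time, when they can elect someone they prefer. Meir, Polukarov, Rosenschein and Jennings [2010; 2016] proved that Plurality is order-free acyclic. Their convention is the *direct reply*: vote for the candidate whom your move elects. Veto and Approval also converge under suitable conventions.

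For other common rules the known results are negative. Best replies can cycle under every other nonconstant scoring rule [Lev and Rosenschein, 2016] and under six prominent non-scoring rules [Koolyk et al., 2017]. But best replies can cycle under Plurality too. These examples therefore leave open whether a suitable convention would make the rules converge. In the classification of Meir et al. [2016, Table 1], order-free and weak acyclicity are both marked as unknown for all six non-scoring rules and for general scoring rules. In particular, that classification contains no convergent rule that always elects the Condorcet winner of the submitted ballots.

We show that three classical Condorcet-consistent rules converge. Each determines a collective ranking and elects its top candidate, and the convention is to submit *the entire ranking* that results from one's move. This convention never costs the mover an outcome that she could otherwise obtain. The proof uses a potential that is evaluated on the $n-1$ voters who are not moving. Under Kemeny it is their total pairwise disagreement, which never increases from one step to the next.

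### 1.1 Related work

Our framework is that of Meir et al. [2016], who build on Kukushkin [2011]. Convergence for Veto is due to Lev and Rosenschein [2012] and Reyhani and Wilson [2012], and convergence for Approval to Meir [2016]. Borda and $k$-approval were known to fail even weak acyclicity, through examples with two voters [Reyhani and Wilson, 2012; Meir, 2016]. Our classification of scoring rules strengthens that of Lev and Rosenschein [2016]. They exhibit a cycle of best replies, whereas we exclude every way of choosing among better replies.

**Restricted moves.** Grandi et al. [2013] and Obraztsova et al. [2015] obtain termination for further rules by limiting the permitted manipulations. Such limits can forbid all of a voter's improvements, so the final state need not be a Nash equilibrium. Kavner et al. [2023] study voting on several issues, with one issue changed per move. They find cycles, and recover convergence for binary issues under assumptions on preferences or on uncertainty. Our theorem gives convergence for arbitrary preferences when fully informed voters may revise their whole ballot.

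**Potentials and aggregation rules.** The function $\Psi$ below combines the potential of Rosenthal [1973] with a pairwise energy of the kind used in opinion dynamics [Poljak and Sůra, 1983]. Writing scores as marginal contributions to one function is in the spirit of Hart and Mas-Colell [1989]. The new step is to evaluate this function without the current mover, which makes it monotone along strategic moves under arbitrary preferences. The common additive description of Kemeny, Slater and Ranked Pairs is known from judgment aggregation; see Nehring and Pivato [2019]. Ben Zvi et al. [2021] study a different, non-strategic process in metric spaces, in which agents move towards the current winner.

### 1.2 Contribution and structure

Section 2 gives the model. Section 3 defines *agreement rules* and proves that their direct replies converge (Theorem 3), with Kemeny, Slater and Ranked Pairs as special cases (Theorem 5). Section 4 classifies the positional scoring rules (Theorem 8). Section 5 gives negative answers for the five rules of Koolyk et al. [2017] other than Ranked Pairs (Theorem 14). Section 6 summarizes the results and the questions that remain open.

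## 2 Preliminaries

### 2.1 Voting rules and game forms

Let $C$ be a set of $m$ candidates and $N=\{1,\dots,n\}$ a set of unweighted voters. Each voter chooses a ballot from a finite set $A$. A *state* is a vector $\mathbf a\in A^n$, and $\mathbf a_{-i}$ denotes the list of all ballots but that of $i$. A *voting rule* is a map $f:A^n\to C$.

The candidates have a fixed tie-breaking order, and $L(c)\in\{1,\dots,m\}$ is the position of $c$ in it. *Lexicographic tie-breaking* selects the tied candidate with the smallest $L$.

Let $\pi(C)$ be the set of rankings of $C$. When $A=\pi(C)$, let $n_{cc'}(\mathbf a)$ count the ballots that rank $c$ above $c'$. The *margin* of $c$ over $c'$ is $n_{cc'}-n_{c'c}$. The following three rules are Condorcet-consistent: they elect a candidate whose margins are all positive whenever one exists.

- **Kemeny.** A ranking is optimal if it minimizes $\sum_i d(a_i,\cdot)$, where $d$ counts the pairs that two rankings order differently. The winner is the lexicographically first candidate who heads an optimal ranking.
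- **Slater.** A ranking is optimal if it agrees with as many strict pairwise majorities as possible. The winner is selected in the same way.
- **Ranked Pairs** [Tideman, 1987]. List the ordered pairs $(c,c')$ by decreasing $n_{cc'}$, resolving ties by a fixed order on pairs. Go through the list and keep each pair unless it closes a cycle with the pairs already kept. The kept pairs form a ranking, whose top candidate wins.

A *positional scoring rule* $f_\alpha$ is given by reals $\alpha_1\ge\dots\ge\alpha_m$ with $\alpha_1>\alpha_m$. Each ballot gives $\alpha_k$ points to its $k$-th candidate, and the highest total wins, with lexicographic tie-breaking. The rule is Plurality if $\alpha_2=\alpha_m$, and Veto if $\alpha_1=\alpha_{m-1}$.

### 2.2 Incentives

A *game* consists of a rule and a linear order $\succ_i$ on $C$ for each voter. A *better reply* of $i$ is a step from $\mathbf a$ to $\mathbf a'=(\mathbf a_{-i},a_i')$ with $f(\mathbf a')\succ_i f(\mathbf a)$. It is a *best reply* if no ballot gives $i$ a still better outcome. A state in which nobody has a better reply is a *Nash equilibrium*.

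### 2.3 Iterative games

At each step, an *agent scheduler* selects a voter who has a better reply, and an *action scheduler* selects one of her better replies. Both may depend on the game and on the history. As in Meir et al. [2016], the agent scheduler is not subject to any fairness requirement. A game is:

- *FIP* (it has the finite improvement property) if every path of better replies is finite;
- *restricted-FIP*, or *order-free acyclic*, if some action scheduler produces a finite path for every initial state and every agent scheduler;
- *weak-FIP* if from every state some path of better replies reaches a Nash equilibrium.

Each property implies the next. A rule has one of these properties if the game has it for all preferences.

## 3 Order-Free Acyclicity: Agreement Rules

### 3.1 Agreement rules and direct replies

An *agreement rule* is specified by:

- a nonempty set $X\subseteq A$ of *verdicts*, and a map $\tau:X\to C$ giving the candidate elected by each verdict;
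- a pseudometric $d$ on $A$, which may be identically zero;
- a function $h:X\to\mathbb R$;
- a family $\mathcal E$ of subsets of $A$, with a nondecreasing function $g_E:\{0,\dots,n\}\to\mathbb R$ for each $E\in\mathcal E$.

Let $n_E(\mathbf a)$ be the number of ballots of $\mathbf a$ that lie in $E$. The *score* of a verdict $x$ is

$$
s_{\mathbf a}(x)=h(x)-\sum_{j\in N}d(a_j,x)+\sum_{E\in\mathcal E:\,x\in E}g_E\big(n_E(\mathbf a)\big).
$$

The winner $f(\mathbf a)$ is the lexicographically first candidate $\tau(x)$ among the verdicts $x$ of maximum score. A verdict is *winning* at $\mathbf a$ if it has maximum score and elects $f(\mathbf a)$. In the main examples, verdicts are rankings and $\tau$ selects the top candidate.

A better reply of $i$ from $\mathbf a$ to $\mathbf a'$ is **direct** if $a_i'$ is a winning verdict at $\mathbf a'$.

Plurality is the case where $A=X=C$, $\tau$ is the identity, $d$ is the discrete metric, $h=0$ and $\mathcal E=\emptyset$. Our direct replies are then exactly those of Meir et al. [2016].

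**Lemma 1.** *If $x$ is a winning verdict at $\mathbf a$, then it is also winning at $\mathbf a'=(\mathbf a_{-i},x)$. Consequently, for every better reply there is a direct reply by the same voter with the same outcome.*

*Proof.* Let $y\in X$. In passing from $\mathbf a$ to $\mathbf a'$, the difference $s(x)-s(y)$ changes by

$$
\begin{aligned}
&d(a_i,x)+d(x,y)-d(a_i,y)\\
&\quad+\sum_{E:\,x\in E,\ y\notin E}\big[g_E(n_E(\mathbf a'))-g_E(n_E(\mathbf a))\big]
+\sum_{E:\,x\notin E,\ y\in E}\big[g_E(n_E(\mathbf a))-g_E(n_E(\mathbf a'))\big].
\end{aligned}
$$

The first line is nonnegative by the triangle inequality. Replacing a ballot by $x$ cannot lower $n_E$ if $x\in E$, and cannot raise it if $x\notin E$. Hence both sums are nonnegative.

It follows that $x$ has maximum score at $\mathbf a'$, and that every maximizer at $\mathbf a'$ was a maximizer at $\mathbf a$. So tie-breaking still selects $\tau(x)$. For the last claim, apply this to a winning verdict of the state reached by the better reply. ∎

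In particular, a voter who has a better reply has a direct best reply, and a state without direct replies is a Nash equilibrium.

### 3.2 Convergence

Extend $h$ and $\tau$ to $A$ arbitrarily. For a list $\mathbf b$ of at most $n$ ballots, define

$$
\Psi(\mathbf b)=\sum_j h(b_j)-\sum_{j<k}d(b_j,b_k)+\sum_{E\in\mathcal E}\ \sum_{q=1}^{n_E(\mathbf b)}g_E(q).
$$

Since $d$ is symmetric, the order of the list does not matter.

**Lemma 2.** *If $a_i$ and $a_j$ are verdicts, then*

$$
\Psi(\mathbf a_{-j})-\Psi(\mathbf a_{-i})=s_{\mathbf a}(a_i)-s_{\mathbf a}(a_j).
$$

*Proof.* Deleting $a_i$ from $\mathbf a$ removes from $\Psi$ the term $h(a_i)$, the terms $-d(a_k,a_i)$ for $k\ne i$, and the term $g_E(n_E(\mathbf a))$ for each $E$ containing $a_i$. As $d(a_i,a_i)=0$, this gives $\Psi(\mathbf a)=\Psi(\mathbf a_{-i})+s_{\mathbf a}(a_i)$. The same identity holds for $j$. ∎

We can now prove the main result.

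**Theorem 3.** *Under an agreement rule, every path of direct replies is finite, for all preferences and all initial states. Moreover, if $A=X$ and $\Psi$ takes $K$ distinct values on $A^{n-1}$, then every such path has at most $m^2(K+n)$ steps.*

*Proof.* Let $\mathbf a^0,\mathbf a^1,\dots$ be a path of direct replies, and let $i_t$ be the mover at step $t$. The ballots that stay in place at this step form the list

$$
\mathbf b^t=\mathbf a^{t-1}_{-i_t}=\mathbf a^t_{-i_t}.
$$

Let $u_k(c)$ be the number of candidates that voter $k$ likes less than $c$. For $t\ge1$, put

$$
\Psi_t=\Psi(\mathbf b^t),\qquad
\Lambda_t=\sum_{k\ne i_t}L\big(\tau(a^t_k)\big),\qquad
U_t=\sum_{k\in N}u_k\big(\tau(a^t_k)\big).
$$

We claim that $(\Psi_t,-\Lambda_t,U_t)$ strictly increases in lexicographic order at every step $t\ge2$ in which the mover's old ballot is a verdict.

Fix such a step, and write $\mathbf a=\mathbf a^{t-1}$, $i=i_{t-1}$ and $j=i_t$, where possibly $i=j$. Both lists come from the same state: $\mathbf b^{t-1}=\mathbf a_{-i}$ and $\mathbf b^t=\mathbf a_{-j}$. Step $t-1$ was direct, so $a_i$ is winning at $\mathbf a$. By Lemma 2 and the definition of $\Lambda$,

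$$
\Psi_t-\Psi_{t-1}=s_{\mathbf a}(a_i)-s_{\mathbf a}(a_j),\qquad
\Lambda_t-\Lambda_{t-1}=L(f(\mathbf a))-L(\tau(a_j)).
$$

There are three cases.

1. The verdict $a_j$ does not have maximum score at $\mathbf a$. Then $\Psi$ increases.
2. It has maximum score but is not winning. Then $\Psi$ is unchanged. Also $\tau(a_j)$ loses the tie to $f(\mathbf a)$, so $\Lambda$ decreases.
3. It is winning. Then $\Psi$ and $\Lambda$ are unchanged. Step $t$ is a direct reply, so $\tau(a_j^t)=f(\mathbf a^t)\succ_j f(\mathbf a)=\tau(a_j)$, and $U$ increases.

This proves the claim. After her first move a voter always holds a verdict, so the claim applies to all but at most $n$ steps. The triple has finitely many possible values, and therefore the path is finite.

Now suppose $A=X$, so that the claim applies to every $t\ge2$. Let $R_t\in\{0,\dots,K-1\}$ be the rank of $\Psi_t$ among the $K$ values, in increasing order. Each of $\Lambda$ and $U$ changes by at most $m-1$ in a step. Hence

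$$
m^2R_t-m\Lambda_t+U_t
$$

increases by at least $m^2-m(m-1)-(m-1)=1$ in case 1, by at least $m-(m-1)=1$ in case 2, and by at least $1$ in case 3. Its range has length at most $m^2(K-1)+m(m-1)(n-1)+(m-1)n$. Counting the first step as well gives at most $m^2(K+n)$ steps. ∎

**Corollary 4.** *Every agreement rule is restricted-FIP, with an action scheduler that plays only best replies, and hence is weak-FIP. If instead steps are random, and each available better reply always has conditional probability at least some fixed $\varepsilon>0$, then a Nash equilibrium is reached with probability one.*

*Proof.* By Lemma 1, the action scheduler can always select a direct best reply, and then Theorem 3 applies. For the second claim, there are finitely many states, so for some $T$ each state has a path of at most $T$ better replies to an equilibrium. From any history, the process therefore ends within $T$ further steps with probability at least $\varepsilon^T$. ∎

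### 3.3 Condorcet-consistent rules

**Theorem 5.** *Kemeny, Slater and Ranked Pairs, with the tie-breaking of Section 2.1, are agreement rules. They are thus order-free acyclic for all $m$ and $n$. A path of direct replies has $O(m^4n^2)$ steps under Kemeny, $O(m^4n)$ steps under Slater, and at most $m^2\big(n^{m(m-1)/2}+n\big)$ steps under Ranked Pairs.*

*Proof.* Take $A=X=\pi(C)$ and $h=0$, and let $\tau$ select the top candidate. Let $E_{cc'}$ be the set of rankings that put $c$ above $c'$.

For Kemeny, let $d$ count the pairs ordered differently and let $\mathcal E=\emptyset$. On $n-1$ ballots, each pair of candidates contributes an integer between $0$ and $(n-1)^2/4$ to $-\Psi$. So $K=O(m^2n^2)$.

For Slater, let $d=0$ and let $\mathcal E$ consist of the sets $E_{cc'}$. Put $g_E(q)=1$ if $q>n/2$, and $g_E(q)=0$ otherwise. Each pair of candidates contributes an integer between $0$ and $n$ to $\Psi$. So $K=O(m^2n)$.

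For Ranked Pairs, use the same $d$ and $\mathcal E$ as for Slater. Let $\rho(c,c')\in\{1,\dots,m(m-1)\}$ be the position of $(c,c')$ in the fixed order on pairs, and put

$$
g_{E_{cc'}}(q)=2^{\,m^2q-\rho(c,c')}.
$$

In any state, the weights of the ordered pairs are distinct powers of two that decrease along the Ranked Pairs list. Each weight therefore exceeds the sum of all later ones.

Let $x$ be the Ranked Pairs ranking and $y$ another ranking. Consider the first pair in the list that belongs to exactly one of them. If it belonged to $y$, it would form no cycle with the pairs kept earlier, since these also belong to $y$. It would then have been kept, a contradiction. So it belongs to $x$, and $x$ is the unique verdict of maximum score. Finally, $\Psi$ depends only on $m(m-1)/2$ pairwise counts in $\{0,\dots,n-1\}$, so $K\le n^{m(m-1)/2}$. ∎

Some convention is needed, as the following adaptation of a Plurality example of Meir et al. [2016] shows.

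*Example.* Let voters 1 and 3 have preferences $a\succ b\succ c$, and let voter 2 have the reverse. Voter 3 submits $abc$ throughout. We list the ballots of voters 1 and 2, with the winner in braces. All three rules have the cycle of best replies

$$
(bac,cab)\{a\}\xrightarrow{2}(bac,bac)\{b\}\xrightarrow{1}(cab,bac)\{a\}\xrightarrow{2}(cab,cab)\{c\}\xrightarrow{1}(bac,cab)\{a\}.
$$

In the second step voter 1 submits $cab$, although the resulting collective ranking is $abc$. Her direct reply $abc$ also elects $a$, and it ends the game.

### 3.4 Rules that minimize distance

Take $\mathcal E=\emptyset$, $h=0$, $C=X$, and $\tau$ the identity. Then Theorem 3 covers every rule that selects a feasible point of least total distance to the ballots in a finite metric space, with lexicographic tie-breaking. The preferences need not have any relation to the metric. Examples include:

- selecting a median vertex of a connected graph;
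- Kemeny's rule when the outcome is the whole ranking;
- the median rule of judgment aggregation, on any finite agenda;
- Plurality applied separately to several issues, with the Hamming distance on their product;
- electing the $k$ most approved candidates, where ballots are sets, verdicts are $k$-sets, and $d$ is the Hamming distance. The case $k=1$ recovers the known result for Approval.

*Remark.* The triangle inequality cannot be dropped from Corollary 4. Borda minimizes the total *squared* Euclidean distance between rank vectors, and it is not restricted-FIP. Equal voter weights cannot be dropped from Theorem 3, since direct replies can cycle under weighted Plurality [Meir et al., 2016].

## 4 Order-Free Acyclicity: Positional Scoring Rules

A negative result must defeat every action scheduler, so a single cycle is not enough. We use two simple criteria.

**Lemma 6.** *Let $S$ be a nonempty set of states of a game. Suppose that in each state of $S$ some voter has a better reply, and all of her better replies lead into $S$. Then the game is not restricted-FIP.*

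*Proof.* Start in $S$ and always select such a voter. ∎

The second criterion is the easy direction of the link between tightness and solvability of two-player game forms [Gurvich, 1975].

**Lemma 7.** *Fix the ballots of voters $3,\dots,n$, and let $Z\subseteq C$. Suppose that voter 1 can elect a member of $Z$ against every ballot of voter 2, and that voter 2 can elect a candidate outside $Z$ against every ballot of voter 1. Then the rule is not restricted-FIP.*

*Proof.* Let voter 1 prefer every member of $Z$ to every nonmember, and let voter 2 have the reverse preferences. One of them always has a better reply, so Lemma 6 applies. ∎

**Theorem 8.** *Let $m\ge3$, and let $f_\alpha$ be a positional scoring rule with lexicographic tie-breaking. If $f_\alpha$ is Plurality or Veto, then it is restricted-FIP for every $n$. Otherwise there is $n_0(\alpha)$ such that it is not restricted-FIP for any $n\ge n_0(\alpha)$.*

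The positive part is known. Plurality converges under direct replies, and Veto converges when each mover vetoes the current winner [Lev and Rosenschein, 2012; Reyhani and Wilson, 2012; Meir et al., 2016]. We prove the negative part.

Subtracting a constant, write

$$
\alpha=(0,\dots,0,-p_r,\dots,-p_1),\qquad p_1\ge\dots\ge p_r>0,\quad 1\le r\le m-1.
$$

A ballot then assigns the *penalties* $p_1,\dots,p_r$ to $r$ distinct candidates. Veto is the case $r=1$.

Our games have a few *active* voters and a vector $\hat{\mathbf s}$ of initial scores. Let $\Gamma$ be the additive group generated by the entries of $\alpha$. The next lemma, proved in the appendix, replaces the initial scores by voters whom the agent scheduler never selects.

**Lemma 9.** *Fix a number of active voters, a tie-breaking order, and $\hat{\mathbf s}\in\Gamma^C$. For every sufficiently large $F$, there are $F$ fixed ballots and a possibly different tie-breaking order that, without initial scores, give the same winner for every choice of the active ballots.*

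Any tie-breaking order becomes the prescribed one after renaming the candidates. So it suffices to construct one game that is not restricted-FIP, with initial scores in $\Gamma$, for each remaining $\alpha$. Propositions 10, 12 and 13 do this.

### 4.1 A unique top score

**Proposition 10.** *Such a game exists if $r=m-1$ and $f_\alpha$ is not Plurality.*

*Proof.* Here $\alpha_1>\alpha_2>\alpha_m$. Put

$$
\mu=\max_{1\le k\le m-1}(\alpha_k+\alpha_{m+1-k}).
$$

The term for $k=1$ is $\alpha_1+\alpha_m$, and the other terms are at most $2\alpha_2$. Hence $\mu<\alpha_1+\alpha_2$. Let $z$ be first in the tie-breaking order. Give $z$ the initial score $\mu-\alpha_1-\alpha_m$, and give all others $0$. We apply Lemma 7 with $Z=\{z\}$.

Voter 1 can rank $z$ first and reverse voter 2's order of the other candidates. The $k$-th of these in voter 2's order then scores at most $\alpha_k+\alpha_{m+1-k}\le\mu$, while $z$ scores at least $\mu$. So $z$ wins.

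Voter 2 can rank $z$ last, and rank first the highest candidate other than $z$ on voter 1's ballot. That candidate scores at least $\alpha_1+\alpha_2>\mu$, while $z$ scores at most $\mu$. So $z$ loses. ∎

### 4.2 A shared top score

Now let $2\le r\le m-2$, and put $\ell=\lfloor (m-1)/r\rfloor$. The candidates, in tie-breaking order, are $c_1,\dots,c_{m-1},z$. The active voters are $\ell$ *supporters* and one *opponent*:

$$
\text{supporters: } z\succ c_{m-1}\succ\dots\succ c_1,\qquad
\text{opponent: } c_1\succ\dots\succ c_{m-1}\succ z.
$$

The initial score of $z$ is $p_1$. That of $c_1$ is $p_1$ if $r$ divides $m-1$, and $0$ otherwise. All other initial scores are $0$.

Call a candidate *plain* if its initial score is $0$, and *down* if its current score is negative. When $c_j$ wins, a penalty on a plain candidate $c_k$ is *essential* if $k<j$ and it is the only penalty on $c_k$.

The idea is that the supporters have too few penalties to put all rivals of $z$ down. The opponent must place at least $r-1$ penalties on these rivals, and so she keeps supplying what the supporters lack.

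**Lemma 11.**

1. *If $z$ wins, the opponent has a better reply.*
2. *Suppose a plain candidate $c_j$ wins with score $0$, and a supporter moves one of her penalties to $c_j$. If afterwards $c_1,\dots,c_{j-1}$ are still down and no supporter penalizes $z$, then the move is a better reply.*
3. *If a plain candidate wins and exactly one supporter penalizes $z$, then that supporter has a better reply.*
4. *Suppose a plain candidate $c_j$ wins and no supporter penalizes $z$. Then nobody penalizes $c_j$, and the opponent gives $p_1$ to $z$. Moreover, any supporter with an inessential penalty on a plain candidate has a better reply.*

*Proof.* (1) If $r\nmid m-1$, the supporters need $m-1>r\ell$ penalties to put all of $c_1,\dots,c_{m-1}$ down by themselves. If $r\mid m-1$, they need $m>r\ell$, because $c_1$ requires two. So some $c_k$ has nonnegative score without the opponent's ballot. The opponent can give $p_1$ to $z$ and no penalty to $c_k$. Then $z$ scores at most $0$ and, being last in tie-breaking, loses.

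(2) Before the move, $c_j$ carries no penalty, and all earlier candidates are down by tie-breaking. After it, $c_1,\dots,c_j$ are down and $z$ is not. The new winner thus comes after $c_j$, which the supporter prefers.

(3) If the winner has score $0$, she moves her penalty from $z$ to the winner, and (2) applies. Otherwise all candidates are down. She then moves this penalty to any $c_k$ that she does not yet penalize, and $z$ wins.

(4) The score of $z$ is at least $0$, and that of $c_j$ is at most $0$. Since $c_j$ wins, both are $0$, which gives the first two claims. Removing an inessential penalty from a plain candidate leaves $c_1,\dots,c_{j-1}$ down, so (2) gives the last. ∎

**Proposition 12.** *If $r\nmid m-1$, this game is not restricted-FIP.*

*Proof.* All of $c_1,\dots,c_{m-1}$ are plain. We apply Lemma 6 to the set $S$ of states in which at most one supporter penalizes $z$.

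If $z$ wins, select the opponent. If $z$ loses and a supporter penalizes $z$, select that supporter. In both cases the selected voter has a better reply by Lemma 11, and no move of hers leaves $S$.

In the remaining case some $c_j$ wins and no supporter penalizes $z$, so no single move leaves $S$. Suppose that no supporter has a better reply. By Lemma 11(4), all $r\ell$ of their penalties are essential. The opponent gives $p_1$ to $z$, so her other $r-1$ penalties lie on further candidates among $c_1,\dots,c_{m-1}$. Thus $r\ell+r-1\ge m-1$ of these candidates are penalized. This is impossible, since nobody penalizes $c_j$. ∎

**Proposition 13.** *If $r\mid m-1$, this game is not restricted-FIP.*

*Proof.* Now $r\ell=m-1$ and $\ell\ge2$, and the plain candidates are $c_2,\dots,c_{m-1}$. Call a supporter *safe* in a state if the *other* supporters satisfy two conditions:

- none of them penalizes $z$;
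- either exactly one of them penalizes $c_1$, or exactly two do and their penalties on $c_1$ sum to more than $p_1$.

Let $S$ be the set of states with a safe supporter. It is nonempty: since $r\le m-2$, we can let one supporter penalize $c_1$ but not $z$, and let the rest penalize neither.

A safe supporter stays safe after a move by herself or by the opponent. By Lemma 6, it suffices to show that in every state of $S$ the opponent or a safe supporter has a better reply. Let $i$ be safe, and let $\sigma$ be the sum of all supporters' penalties on $c_1$.

*Case 1: $z$ wins.* Lemma 11(1) applies.

*Case 2: $c_1$ wins.* Voter $i$ can give $p_1$ to $c_1$ and no penalty to $z$. Another supporter also penalizes $c_1$, so $c_1$ is then down, while $z$ is not. Her worst candidate no longer wins.

*Case 3: a plain candidate wins and $\sigma\le p_1$.* The opponent can give $p_1$ to $z$ and no penalty to $c_1$. Then $c_1$ scores at least $0$ and all others at most $0$, so her favorite wins.

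*Case 4: a plain candidate $c_j$ wins and $\sigma>p_1$.* If $i$ penalizes $z$, use Lemma 11(3). Otherwise no supporter penalizes $z$, and Lemma 11(4) applies. Since $\sigma>p_1$ and $i$ is safe, two or three supporters penalize $c_1$.

If there are three, then $i$ is one of them, and the other two keep $c_1$ down. By Lemma 11(2), she improves by moving her penalty from $c_1$ to $c_j$.

If there are two, then every supporter is safe. We are done unless all $r\ell-2=m-3$ of their penalties on plain candidates are essential. In that event $j=m-1$, and each of $c_2,\dots,c_{m-2}$ carries exactly one penalty, which belongs to a supporter. Nobody penalizes $c_{m-1}$, so the opponent penalizes only $c_1$ and $z$. This forces $r=2$, and she gives $p_2$ to $c_1$.

Let $q\ge q'$ be the two supporters' penalties on $c_1$. Either $q=p_1$, or $q=q'=p_2$ and $q+p_2=\sigma$. In both cases $q+p_2>p_1$. The holder of $q'$ can therefore move it to $c_j$ while $c_1$ stays down. By Lemma 11(2), this is a better reply. ∎

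This completes the proof of Theorem 8.

## 5 Order-Free Acyclicity: Other Common Rules

Koolyk et al. [2017] consider five rules besides Ranked Pairs.

- *Copeland* maximizes the number of pairwise victories. Our example has no pairwise ties.
- *Second-Order Copeland* separates tied Copeland winners by the total Copeland score of the candidates they beat.
- *Maximin* maximizes a candidate's smallest margin.
- *Bucklin* finds the least $k$ at which some candidate is in the top $k$ of a strict majority, and elects a candidate with the most top-$k$ appearances.
- *STV* repeatedly eliminates a candidate with the fewest first places.

Remaining ties favor the lexicographically earlier candidate.

**Theorem 14.** *Copeland and Second-Order Copeland with five candidates, and Maximin, Bucklin and STV with four candidates, are each not restricted-FIP for some number of voters.*

*Proof.* We apply Lemma 7 in each case. For the first two constructions, we use the fact that every antisymmetric integer matrix with odd off-diagonal entries is the margin matrix of some list of ballots [Debord, 1987].

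**Copeland and Second-Order Copeland.** Let $C=\mathbb Z_5$ and $Z=\{0\}$, with $0$ first in tie-breaking. In the fixed ballots, each $c$ beats $c+1$ and $c+2$. The margins are $1$ on the triangle $1\to2\to4\to1$, and $3$ elsewhere.

If voter 1 reverses voter 2's ballot, all candidates tie in both the first-order and second-order scores, so $0$ wins. If voter 2 copies voter 1's ballot, then one or two edges of the triangle are reversed and no other edge is. The triangle becomes transitive, and its top candidate is the only one with three victories.

**Maximin.** Let $C=\{z,a,b,c\}$ and $Z=\{z\}$, with $z$ first in tie-breaking. The fixed margins are $5$ along $a\to b\to c\to a$, and each of $a,b,c$ beats $z$ by $5$.

If voter 1 reverses voter 2's ballot, every smallest margin is $-5$, so $z$ wins. Voter 2 can order $a,b,c$ as voter 1 does and rank $z$ last. Both then oppose some edge of the cycle, and the loser of that edge has smallest margin $-3$. The smallest margin of $z$ is at most $-5$, so $z$ loses.

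**Bucklin.** Keep the same $C$ and $Z$, and fix the six ballots

$$
zacb,\quad zbac,\quad zcba,\quad abzc,\quad bcza,\quad cazb.
$$

Here $n=8$, and a majority requires five voters. In the fixed ballots every candidate has three top-two appearances. There are six top-three appearances for $z$, and four for each other candidate.

If voter 1 reverses voter 2's ballot, every top-two count is four. At depth three, $z$ has at least seven appearances and the others at most six, so $z$ wins. Voter 2 can rank $z$ last and rank first some $y\ne z$ from voter 1's top two. Then $y$ has a majority by depth two and $z$ does not, so $z$ loses.

**STV.** Let $C=\{a,b,c,d\}$, in this tie-breaking order, and let $Z=\{a,b\}$. Fix six ballots $abcd$, six $bacd$, nine $cbda$ and nine $dacb$.

Whatever voters 1 and 2 do, the first round eliminates $a$ or $b$. The survivor then has at least twelve votes, so the second round eliminates $c$ or $d$. The possible finals $\{a,c\}$, $\{b,d\}$, $\{a,d\}$ and $\{b,c\}$ are won by $a$, $b$, $d$ and $c$ respectively, each with a fixed margin of at least six. The table shows that either active voter can decide whether the winner lies in $Z$. In no entry is an active vote transferred at the first elimination, so only first choices matter.

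| Other voter's first choice | First choice that elects from $Z$ | First choice that elects outside $Z$ |
|---|---|---|
| $a$ | $a$, with final $\{a,c\}$ | $d$, with final $\{a,d\}$ |
| $b$ | $d$, with final $\{b,d\}$ | $b$, with final $\{b,c\}$ |
| $c$ | $c$, with final $\{a,c\}$ | $b$, with final $\{b,c\}$ |
| $d$ | $c$, with final $\{a,c\}$ | $d$, with final $\{a,d\}$ |

So Lemma 7 applies to all five rules. ∎

## 6 Conclusions and Future Work

The convergence of Plurality under direct replies is one case of a general theorem, which holds for every agreement rule. The table compares our results with the classification of Meir et al. [2016], for unweighted voters and fixed-order tie-breaking. "No" means that the property fails for some numbers of voters and candidates.

| Rule | Restricted-FIP in Meir et al. [2016] | Now |
|---|---|---|
| Plurality, Approval | yes | special cases of Theorem 3 |
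| Veto | yes | unchanged |
| Kemeny, Slater | not listed | **yes** (Theorem 5) |
| Ranked Pairs | open | **yes** (Theorem 5) |
| Least total distance in a finite metric space | not listed | **yes** (Corollary 4) |
| Borda; $k$-approval other than Plurality and Veto | no | special cases of Theorem 8 |
| All remaining positional scoring rules | open | **no** (Theorem 8) |
| Copeland, Second-Order Copeland, Maximin, Bucklin, STV | open | **no** (Theorem 14) |

**Implications for social choice.** A committee that lets its members revise their ballots can have both Condorcet consistency and guaranteed convergence. The convention can also be enforced by the voting platform. After each improving move, the platform replaces the mover's ballot by a winning ranking. By Lemma 1 this does not change the winner, and by Theorem 3 the revisions must then end. Two limits should be kept in mind. Condorcet consistency refers to the submitted ballots, which need not be sincere. Also, our bounds count moves, and do not measure the computation needed to find them.

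**Future directions.**

1. Our negative results use voters who are never selected. They do not decide whether these rules are weak-FIP in large electorates, where any voter may be called on to break a cycle.
2. The bound for Ranked Pairs is polynomial only for fixed $m$. We do not know whether a bound polynomial in both $m$ and $n$ holds, or whether the Schulze rule is order-free acyclic.
3. Direct replies from the truthful state always end in an equilibrium under Kemeny, Slater and Ranked Pairs. It remains to compare the quality of these equilibria with that of the sincere outcome.

## A Proofs

*Proof of Lemma 9.* A block consisting of all $m!$ rankings gives every candidate the same score. In such a block, take a ranking with $c'$ first and $c$ in position $k\ge2$, and exchange these two candidates. Since $\alpha_1=0$, this adds $\alpha_k$ to the score of $c'$ and subtracts it from that of $c$.

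Every vector in $\Gamma^C$ with sum zero is a finite sum of such transfers. Up to a constant added to all scores, it is therefore the score vector of some number of modified blocks. Adding unmodified blocks, we can use any larger number of blocks. The same holds for any vector in $\Gamma^C$ whose sum lies in $m\Gamma$, because subtracting a constant from all its entries gives a vector in $\Gamma^C$ with sum zero.

Fix $t\in\{0,\dots,m!-1\}$, and take any $t$ ballots, with score vector $\mathbf w\in\Gamma^C$. We modify $\hat{\mathbf s}$ and the tie-breaking order, without changing any winner, so that the entries of $\hat{\mathbf s}-\mathbf w$ sum to an element of $m\Gamma$. As a nonzero subgroup of $\mathbb R$, the group $\Gamma$ is either cyclic or dense.

Suppose $\Gamma=\gamma\mathbb Z$ with $\gamma>0$. Subtract $\gamma$ from the initial score of the last candidate $c$ in the tie-breaking order, and move $c$ to the front of that order. No winner changes, since for scores in $\Gamma$ we have $s(c)>s(c')$ exactly when $s(c)-\gamma\ge s(c')$. Each such operation lowers the sum by $\gamma$, so at most $m-1$ operations suffice.

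Suppose $\Gamma$ is dense. Then every coset of $m\Gamma$ in $\Gamma$ is dense. We can thus correct the sum by adding an arbitrarily small positive element of $\Gamma$ to the initial score of the first candidate in the tie-breaking order. The active voters have finitely many states, so a small enough addition changes no winner.

In both cases, the $t$ ballots together with any sufficiently large number of blocks realize the modified $\hat{\mathbf s}$ up to a constant. This proves the lemma for all large $F\equiv t\pmod{m!}$, and there are finitely many residues $t$. ∎
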